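\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\PP}{\mathscr{P}}

\begin{document}
\title{Tail Envelopes and Domains of Attraction\\ on Countable Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The tail index $t_n=n\sum_k p_k(1-p_k)^n$ sorts the distributions on a countable alphabet into domains of attraction. For arbitrary non-increasing summable bounds $q_k\le p_k\le r_k$, we determine exactly which domains are compatible with the bounds. Equal bounds give an explicit necessary and sufficient condition for $t_n\to\infty$. A lower bound alone forces $t_n\to\infty$ if and only if $\liminf_k k\ln k\sum_{i>k}q_i>0$. Thus the assertion of Zhang that $p_k\ge ck^{-\lambda}$ suffices is true for $\lambda\le2$ and false for every $\lambda>2$, and the borderline is $1/(k^2\ln k)$. We also find the optimal lower rate for $t_n$ under a power bound, and the exact lower bounds under which $t_n$ and the missing probability can be estimated with vanishing relative error.
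\end{abstract}

\section{Introduction and Summary.}

Let $P=\{p_k\}$ be a distribution on an alphabet $\mathscr X=\{\ell_k;k\ge1\}$. In an $iid$ sample of size $n$ from $P$, let $N_1$ be the number of letters seen exactly once and let $\pi_0$ be the total probability of the letters not seen. For $u\ge1$ put
\[
\zeta_{u,n}=\sum_{k\ge1}p_k^u(1-p_k)^n,\qquad t_{u,n}=n^u\zeta_{u,n}.
\]
Zhang (2018) called $t_n=t_{1,n}=n\E(\pi_0)$ the tail index and based the following classification on it.

\begin{definition}
$P$ is in Domain 0 if $t_n\to0$, in Domain 1 if $0<\limsup t_n<\infty$, in Domain 2 if $t_n\to\infty$, and in Domain $T$ in all other cases.
\end{definition}

Zhang showed that Domain 0 consists of the finitely supported distributions. We therefore work in the class $\PP_+$ of distributions with every $p_k>0$. The other domains are meant to separate thin tails from thick ones. The result that links Domain 2 to thick tails is Zhang's Theorem 2 (numbering refers to the arXiv version), according to which $t_n\to\infty$ whenever $p_k\ge ck^{-\lambda}$ for some $c>0$, $\lambda>1$ and all large $k$. This paper answers the general question behind that statement: what do bounds on $p_k$ imply about the domain of $P$?

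The closest earlier work concerns the infinite occupancy scheme of Karlin (1967). For non-increasing $P\in\PP_+$, Lemma 4.3(b) of Barbour and Gnedin (2009) states that $\sum_k sp_ke^{-sp_k}$ is bounded in $s$ if and only if $\limsup_j p_{j+d}/p_j\le1/2$ for some $d\ge1$. By iteration, an equivalent condition is that for some $C,\varepsilon>0$,
\begin{equation}\label{BG}
p_{j+m}\le Ce^{-\varepsilon m}p_j\qquad(j\ge1,\ m\ge0).
\end{equation}
This characterizes Domain 1. For Domain 2, Bogachev, Gnedin and Yakubovich (2008) and Barbour and Gnedin (2009) gave the sufficient condition $p_j^{-1}\sum_{k>j}p_k\to\infty$, which is known not to be necessary. Domain 2 is also the class on which the variance of the number of distinct observed letters diverges, and the former paper points out the lack of a necessary and sufficient criterion for this. Growth rates of $t_n$ for regular families are studied by Molchanov, Zhang and Zheng (2018) and by Zhang and Zhang (2022).

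\begin{definition}
An envelope is a positive, non-increasing, summable sequence $a=\{a_k\}$. For an envelope, let
\[
R_j(a)=\sum_{k>j}a_k,\qquad W_j(a)=\max_{1\le m\le j}\frac{\ln(m+1)}{a_{j+1-m}}.
\]
For envelopes $q\le r$, let $\PP(q)$ be the set of $P\in\PP_+$ with $p_k\ge q_k$ for all large $k$, and let $\PP(q,r)$ be the set of $P\in\PP_+$ with $q_k\le p_k\le r_k$ for all large $k$.
\end{definition}

No further regularity is assumed of the envelopes or of $P$. The principal results are these.
\begin{enumerate}
\item A non-increasing $P\in\PP_+$ is in Domain 2 if and only if $W_j(P)R_j(P)\to\infty$. There is a corresponding criterion for every order $u$ (Theorem \ref{T1}).
\item For each of Domains 1, 2 and $T$, explicit conditions on $q$ and $r$ decide whether it contains all, some or none of $\PP(q,r)$. For instance, Domain 2 contains all of it if and only if $W_j(r)R_j(q)\to\infty$ (Theorem \ref{T2}).
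\item $\PP(q)$ lies in Domain 2 if and only if $\liminf_k k\ln k\,R_k(q)>0$. Otherwise it contains a distribution with $\liminf t_n=0$ and $\limsup t_n=\infty$ (Theorem \ref{T3}).
\end{enumerate}
Two further results come from the same methods.
\begin{enumerate}
\item The bound $p_k\ge ck^{-\lambda}$ implies $t_n/(n^{2-\lambda}\ln^{\lambda-1}n)\to\infty$, and no better rate holds (Theorem \ref{T4}).
\item On $\PP(q)$, the index $t_n$ can be estimated with vanishing relative error exactly when $\liminf k\ln k\,R_k(q)>0$. For $\pi_0$ the exact condition is $\liminf kR_k(q)>0$ (Theorem \ref{T5}).
\end{enumerate}

\begin{remark}
Theorem \ref{T3} proves Zhang's Theorem 2 for $\lambda\le2$, extends it to $p_k\ge c/(k^2\ln k)$, and disproves it for $\lambda>2$. The gap is in Case 2 of the original proof, where a sum over $\{k;p_k\le1/(n+1)\}$ is evaluated as if it ran over $\{k;ck^{-\lambda}\le1/(n+1)\}$. Exact power tails are not affected. For $\lambda>4$, counterexamples can also be extracted from Proposition 4.4 of Barbour and Gnedin (2009).
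\end{remark}

Section 2 proves Theorems \ref{T1}--\ref{T4}. Section 3 gives an explicit counterexample and applies the criteria to several families. Section 4 treats estimation.

\section{Main Results.}

We begin with some elementary facts. Every envelope satisfies $ka_k\to0$, $\sum_i2^ia_{2^i}<\infty$, and $W_j(a)\ge(\ln2)/a_j\to\infty$. The classes $\PP(q)$ and $\PP(q,r)$ are closed under non-increasing rearrangement. Indeed, for large $k$ the lower bound makes all of $p_1,\dots,p_k$ at least $q_k$, and the upper bound allows at most $k-1$ probabilities to exceed $r_k$. Since rearrangement does not change $t_n$, a given member may be assumed non-increasing.

For any positive summable sequence $a$, write
\[
\tau_u(s;a)=\sum_k(sa_k)^ue^{-sa_k},\qquad \tau(s;a)=\tau_1(s;a)=\sum_kf(sa_k),\qquad f(x)=xe^{-x}.
\]
Such a sequence can be made into a member of $\PP_+$ by changing finitely many terms. This changes $\tau(s;a)$ by $o(1)$ as $s\to\infty$, so constructions need not be normalized. Since $\tau(s;a)/s$ decreases,
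\begin{equation}\label{dyadic}
\tau(s;a)\ge\tfrac12\tau(2^l;a)\qquad(2^{l-1}\le s\le2^l),
\end{equation}
and the same holds for $t_n$. The first lemma is the usual Poisson approximation.

\begin{lemma}\label{L1}
For $P\in\PP_+$ and $u\ge1$, we have $t_{u,n}=(1+o(1))\tau_u(n;P)+o(1)$. Moreover, $t_{u,n}$ and $\tau_u(s;P)$ have the same lower limit and the same upper limit at infinity.
\end{lemma}

\begin{proof}
The terms with $p_k>n^{-2/3}$ contribute at most $n^ue^{-n^{1/3}}$ to either sum. For the others use $(1-np^2)e^{-np}\le(1-p)^n\le e^{-np}$. Non-integer $s$ are covered because $s^{-u}\tau_u(s;P)$ decreases.
\end{proof}

Let $R_{u,j}(a)=\sum_{k>j}a_k^u$. For $A>2$ let $h_u(A)=(2u/e)^u\sum_{m\ge2}m^{-A/2}$, which tends to $0$ as $A\to\infty$.

\begin{lemma}\label{L2}
Let $a$ be an envelope and $u\ge1$.
\begin{enumerate}
\item If $A>2$ and $s\ge AW_j(a)$, then $\sum_{k\le j}(sa_k)^ue^{-sa_k}\le h_u(A)$.
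\item If $j=\#\{k;sa_k\ge1\}\ge1$ and $\tau_u(s;a)\le B$, then
\[
W_j(a)\le s\,(1+\ln(1+B)),\qquad R_{u,j}(a)\le eBs^{-u}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1 follows from $x^ue^{-x}\le(2u/e)^ue^{-x/2}$ and $sa_{j+1-m}\ge A\ln(m+1)$.

For part 2, fix $m\le j$ and put $x=sa_{j+1-m}\ge1$. Each of the $m$ terms with $j-m<k\le j$ is at least $e^{-x}$, so $m\le Be^x$. Hence
\[
\ln(m+1)\le x+\ln(1+B)\le x(1+\ln(1+B)),
\]
which is the first bound. The second holds because $e^{-sa_k}\ge e^{-1}$ for $k>j$.
\end{proof}

\begin{theorem}\label{T1}
Let $P\in\PP_+$ be non-increasing and let $u\ge1$. Put $L=\liminf_nt_{u,n}$ and $\Lambda=\liminf_jW_j(P)^uR_{u,j}(P)$. Then
\[
L\le\inf_{A>2}\{h_u(A)+A^u\Lambda\},\qquad \Lambda\le eL\,(1+\ln(1+L))^u.
\]
Hence $L=0$ if and only if $\Lambda=0$, and $L=\infty$ if and only if $\Lambda=\infty$. In particular, $P$ is in Domain 2 if and only if $W_j(P)R_j(P)\to\infty$.
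\end{theorem}

\begin{proof}
By Lemma \ref{L1}, $L=\liminf_s\tau_u(s;P)$. At $s=AW_j(P)$, part 1 of Lemma \ref{L2} gives
\[
\tau_u(s;P)\le h_u(A)+A^uW_j(P)^uR_{u,j}(P).
\]
This proves the first inequality. For the second, apply part 2 along a sequence $s\to\infty$ with $\tau_u(s;P)\to L$. The corresponding indices $j$ tend to infinity.
\end{proof}

\begin{remark}
Let $T_j$ be the number of draws needed to see all of $\ell_1,\dots,\ell_j$. Its mean is that of the maximum of independent exponential variables with rates $p_1,\dots,p_j$. Standard estimates give $W_j(P)\le\E T_j\le3W_j(P)$: keep the $m$ smallest rates for the lower bound, and use a union bound beyond $2W_j(P)$ for the upper one. By Wald's identity, $P$ is in Domain 2 exactly when the expected number of draws falling outside the $j$ most probable letters, before those letters are all collected, tends to infinity.
\end{remark}

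Now fix envelopes $q\le r$ and consider four conditions. The letters A and S stand for ``all'' and ``some''.
\begin{align}
&W_j(r)R_j(q)\to\infty\text{ as }j\to\infty.\tag{A2}\label{A2}\\
&\text{For every }\varepsilon>0,\quad\inf_{m\ge0}e^{\varepsilon m}W_j(q)R_{j+m}(r)\to\infty\text{ as }j\to\infty.\tag{S2}\label{S2}\\
&\text{For some }d\ge1,\quad r_{j+d}\le q_j/2\text{ for all large }j.\tag{A1}\label{A1}\\
&\text{For some }\varepsilon>0,\quad\sup_{j\ge1,\,m\ge0}e^{\varepsilon m}q_{j+m}/r_j<\infty.\tag{S1}\label{S1}
\end{align}
Let $\mathscr K=\{a;\ q_k\le a_k\le r_k\text{ for all }k\}$, a complete metric space under the $\ell^1$ distance. The next two lemmas supply the sequences needed for Theorem \ref{T2}.

\begin{lemma}\label{L3}
If \eqref{S2} holds, then $\tau(s;a)\to\infty$ for some $a\in\mathscr K$.
\end{lemma}

\begin{proof}
We leave a fixed share of the letters on each envelope, and use the rest to fill the scales at which both envelopes have a small index.

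Let $i(l)=\#\{k;q_k\ge2^{-l}\}$ and $j(l)=\#\{k;r_k\ge2^{-l}\}$. The value $a_k=2^{-l}$ is admissible whenever $i(l)<k\le j(l)$. For an integer $A\ge1$, put $D=A2^{A+2}$, $C_A=eA(1+\ln(1+A))$ and
\[
E_A=\{l\ge1;\ \tau(2^l;q)\le A\text{ and }\tau(2^l;r)\le A\}.
\]
For large $l\le l'$ in $E_A$, part 2 of Lemma \ref{L2}, applied once to $q$ and once to $r$, gives
\[
W_{i(l)}(q)R_{j(l')}(r)\le C_A2^{l-l'}.
\]
On the other hand, $j(l')\ge i(l)\to\infty$. So \eqref{S2} with $\varepsilon=(\ln2)/D$ gives
\[
2^{(j(l')-i(l))/D}\,W_{i(l)}(q)R_{j(l')}(r)\ge2C_A
\]
for all large $l$ and all $l'\ge l$. Hence there is an $l_A$ such that
\begin{equation}\label{room}
j(l')-i(l)\ge D(l'-l+1)\qquad(l,l'\in E_A,\ l_A\le l\le l').
\end{equation}
For $l'\in E_A$ with $l'\ge l_A$, define
\[
w(l')=\max\{i(l)+D(l'-l+1);\ l\in E_A,\ l_A\le l\le l'\},
\]
and let $I_{A,l'}$ be the set of integers in $(w(l')-D,w(l')]$. The choice $l=l'$ and \eqref{room} show that $I_{A,l'}\subset(i(l'),j(l')]$. For fixed $A$ these sets are disjoint, since $w(l'')\ge w(l')+D$ when $l''>l'$.

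The residue classes $G_A=\{k;\ k\equiv2^{A+1}\bmod2^{A+2}\}$, $A\ge1$, are disjoint and consist of multiples of $4$. Each $I_{A,l}$ contains exactly $A$ members of $G_A$. Define $a\in\mathscr K$ by
\[
a_k=\begin{cases}2^{-l}&\text{if }k\in I_{A,l}\cap G_A\text{ for some }A,l,\\ r_k&\text{if }k\equiv2\bmod4,\\ q_k&\text{otherwise.}\end{cases}
\]

Fix $A$ and $l\ge l_A$. If $l\in E_A$, then $\tau(2^l;a)\ge A/e$. If not, one of the sequences $\{f(2^lq_k)\}_k$ and $\{f(2^lr_k)\}_k$ has sum greater than $A$, and $\tau(2^l;a)$ retains all its terms in one residue class modulo $4$. That sequence first increases and then decreases. On the increasing part compare each term with the next retained term, and on the decreasing part with the previous one. Each retained term is used at most four times, counting itself, and at most three terms are left over. Thus $\tau(2^l;a)\ge(A-3/e)/4$.

As $A$ is arbitrary, $\tau(2^l;a)\to\infty$, and \eqref{dyadic} completes the proof.
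\end{proof}

\begin{lemma}\label{L4}
If \eqref{A2} fails, then $\liminf_s\tau(s;a)<\infty$ on a dense $G_\delta$ subset of $\mathscr K$. If \eqref{A1} fails, then $\limsup_s\tau(s;a)=\infty$ on a dense $G_\delta$ subset of $\mathscr K$.
\end{lemma}

\begin{proof}
For fixed $s$, the map $a\mapsto\tau(s;a)$ is continuous, because $|f'|\le1$ on $[0,\infty)$.

Suppose that $W_j(r)R_j(q)\le B$ for infinitely many $j$. Let $U_m$ be the open set of those $a$ with $\tau(s;a)<h_1(4)+4B+1$ for some $s>m$. Given $a\in\mathscr K$ and $k_0$, take a large such $j$. Let $a'$ agree with $a$ for $k\le k_0$, with $r$ for $k_0<k\le j$, and with $q$ for $k>j$. Then $\|a-a'\|_1\le R_{k_0}(r)$. At $s=4W_j(r)$, Lemma \ref{L2} gives $\tau(s;a')\le o(1)+h_1(4)+4B$ as $j\to\infty$. So $U_m$ is dense.

Suppose that \eqref{A1} fails. Let $V_m$ be the open set of those $a$ with $\tau(s;a)>m$ for some $s>m$. There are arbitrarily large $j$ with $r_{j+4m}>q_j/2$. Given $a$, replace $a_k$ by $\min\{r_k,q_j\}$ for $j\le k\le j+4m$. The new sequence $a'$ is in $\mathscr K$ and within $R_{j-1}(r)$ of $a$. The new values lie in $(q_j/2,q_j]$, so $\tau(1/q_j;a')\ge(4m+1)f(1/2)>m$. So $V_m$ is dense.

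Both claims now follow from Baire's theorem.
\end{proof}

\begin{theorem}\label{T2}
Let $q\le r$ be envelopes.
\begin{enumerate}
\item Every member of $\PP(q,r)$ is in Domain 2 if and only if \eqref{A2} holds.
\item Some member is in Domain 2 if and only if \eqref{S2} holds.
\item Every member is in Domain 1 if and only if \eqref{A1} holds.
\item Some member is in Domain 1 if and only if \eqref{S1} holds.
\item Some member is in Domain $T$ if and only if \eqref{A1} and \eqref{A2} both fail. Every member is in Domain $T$ if and only if \eqref{S1} and \eqref{S2} both fail.
\end{enumerate}
\end{theorem}

\begin{proof}
Throughout, $P$ denotes a non-increasing member of $\PP(q,r)$. There is a constant $C$, depending on $P$, with $q_k/C\le p_k\le Cr_k$ for all $k$.

{\it Parts 1 and 3.} We have $W_j(P)R_j(P)\ge C^{-2}W_j(r)R_j(q)$, so \eqref{A2} is sufficient by Theorem \ref{T1}. Under \eqref{A1}, $p_{j+d}\le p_j/2$ for large $j$, which gives \eqref{BG}. Lemma \ref{L4} shows that both conditions are necessary.

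{\it Part 2.} Sufficiency is Lemma \ref{L3}. If \eqref{S2} fails, then for any given $P$ there are $\varepsilon,B>0$ and pairs $(j,m)$ with $j\to\infty$ such that
\[
e^{\varepsilon m}W_j(P)R_{j+m}(P)\le B.
\]
Let $s$ range over $J=[4W_j(P),\,4e^{1+\varepsilon m}W_j(P)]$. The terms of $\tau(s;P)$ with $k\le j$ sum to at most $h_1(4)$, and those with $k>j+m$ to at most $4eB$. Each of the remaining $m$ terms satisfies $\int_0^\infty f(sp_k)\,ds/s=1$, whereas $\int_Jds/s=1+\varepsilon m$. At some $s\in J$ their sum is therefore at most $1/\varepsilon$. Hence
\[
\liminf_s\tau(s;P)\le h_1(4)+4eB+1/\varepsilon<\infty.
\]

{\it Part 4.} If $P$ satisfies \eqref{BG}, then \eqref{S1} follows from $q_{j+m}\le Cp_{j+m}$ and $p_j\le Cr_j$. Conversely, let $B\ge1$ bound the supremum in \eqref{S1}, and put
\[
b_j=\sup_{m\ge0}e^{\varepsilon m}q_{j+m},\qquad a_j=\min\{b_j,r_j\}.
\]
Then $q_j\le b_j\le Br_j$ and $b_{j+1}\le e^{-\varepsilon}b_j$. So $a$ is an envelope in $\mathscr K$ with $b_j/B\le a_j\le b_j$. It satisfies \eqref{BG}, a condition unaffected by scaling, and thus $\tau(s;a)$ is bounded.

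{\it Part 5.} If \eqref{A1} and \eqref{A2} both fail, the two dense $G_\delta$ sets of Lemma \ref{L4} intersect. A common point yields a member of Domain $T$. The other assertions follow from parts 1--4.
\end{proof}

We turn to a lower bound alone. The only constraint from above is now $\sum p_k=1$, and the next two lemmas exploit it.

\begin{lemma}\label{L5}
If $P\in\PP_+$ is non-increasing, $k\ge2$ and $n\ge1$, then
\[
\zeta_{1,n}\ge\tfrac12\min\left\{R_{2k}(P),\ \frac kn\,e^{-2np_k}\right\}.
\]
\end{lemma}

\begin{proof}
If $np_{2k}\le1/2$, then $(1-p_i)^n\ge1/2$ for all $i>2k$. Otherwise each of the $k$ indices $k<i\le2k$ has $1/(2n)<p_i\le p_k\le1/2$, and so $p_i(1-p_i)^n\ge e^{-2np_k}/(2n)$.
\end{proof}

\begin{lemma}\label{L6}
Let $b\in\{0,1\}$. If $\liminf_kk(\ln k)^bR_k(q)>0$, then every $P\in\PP(q)$ satisfies
\[
\sum_{l\ge1}\frac{l^{1-b}}{t_{2^l}}<\infty.
\]
\end{lemma}

\begin{proof}
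Take $P$ non-increasing and put $v_i=\min\{i/(8p_{2^i}),\,2^{3i/2}\}$. This sequence increases to infinity. For $k=2^i$ and $n\le v_i$,
\[
\frac kn\,e^{-2np_k}\ge2^{-i/2}e^{-i/4}\ge2^{-i}.
\]
By Lemma \ref{L5} and the hypothesis, there is a $c>0$ such that $\zeta_{1,n}\ge c\,2^{-i}i^{-b}$ for all large $i$ and all $n\le v_i$. Since $2^l\le v_i$ implies $l\le2i$,
\[
\sum_{l;\ v_{i-1}<2^l\le v_i}\frac{l^{1-b}}{2^l\zeta_{1,2^l}}\le\frac{4i2^i}{c\,v_{i-1}}\le C\left(2^{i-1}p_{2^{i-1}}+i2^{-i/2}\right).
\]
The right side is summable in $i$.
\end{proof}

For the negative results we insert a long run of equal probabilities. Runs have served as counterexamples since Karlin (1967). Replacing $q_k$ by $\min\{q_k,q_{k_0}\}$ for a large $k_0$ changes neither $\PP(q)$ nor the tail of $q$, so we may assume $\sum q_k<1$. Let $\mathscr C\subset\PP(q)$ be the set of distributions with $p_k\ge q_k$ for all $k$. It is complete under the $\ell^1$ distance, and each $t_n$ is continuous on it.

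\begin{lemma}\label{L7}
Given $P^\circ\in\mathscr C$ and $\rho>0$, there is an $\varepsilon>0$ with the following property. For every large $k$, some $P_k=\{p_i\}\in\mathscr C$ satisfies $\|P_k-P^\circ\|_1\le\rho/2$, $p_1\ge q_1+\varepsilon$, and
\[
p_i\ge\frac{2\varepsilon}k\ \ (i\le2k),\qquad p_i=\frac\varepsilon k\ \ (2k<i\le3k),\qquad p_i=q_i\ \ (i>3k).
\]
Consequently, for all $n$,
\begin{equation}\label{test}
n\varepsilon(1-\varepsilon/k)^n\le t_n(P_k)\le ne^{-n\varepsilon/k}+nR_k(q).
\end{equation}
\end{lemma}

\begin{proof}
Let $\sigma=1-\sum q_i$ and $0<\varepsilon<\min\{\sigma/6,\rho/24\}$. Choose a finitely supported $g$ with $0\le g\le P^\circ-q$ and total mass $\sigma-6\varepsilon$. Starting from $q+g$, add $2\varepsilon/k$ to each of the first $2k$ terms. Then raise the next $k$ terms to $\varepsilon/k$, which is possible for large $k$ because $kq_{2k}\to0$. This uses mass at most $5\varepsilon$, and the remainder goes to the first term. The result is within $12\varepsilon$ of $P^\circ$.

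The lower bound in \eqref{test} comes from the indices $2k<i\le3k$. The upper bound comes from splitting the sum at $3k$.
\end{proof}

\begin{theorem}\label{T3}
For an envelope $q$, the following are equivalent.
\begin{enumerate}
\item $\liminf_kk\ln k\,R_k(q)>0$.
\item Every $P\in\PP(q)$ satisfies $\sum_l1/t_{2^l}<\infty$.
\item Every $P\in\PP(q)$ is in Domain 2.
\end{enumerate}
If they fail, then some $P\in\PP(q)$ has $\liminf t_n=0$ and $\limsup t_n=\infty$.
\end{theorem}

\begin{proof}
Statement 1 implies 2 by Lemma \ref{L6}, and 2 implies 3 by \eqref{dyadic}.

Suppose that 1 fails, and let $k\to\infty$ along a sequence with $k\ln k\,R_k(q)\to0$. By \eqref{test}, the distributions of Lemma \ref{L7} satisfy
\begin{equation}\label{dip}
t_n(P_k)\le nk^{-2}+nR_k(q)\to0\qquad\text{for }n=\lceil2k\ln k/\varepsilon\rceil,
\end{equation}
while $t_n(P_k)\to\infty$ for $n=\lceil k/\varepsilon\rceil$. Hence, for each $m$, the open sets
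\[
\{P;\ t_n<1/m\text{ for some }n>m\}\quad\text{and}\quad\{P;\ t_n>m\text{ for some }n>m\}
\]
are dense in $\mathscr C$. By Baire's theorem all these sets have a common point. It has the stated limits, so 3 fails.
\end{proof}

For an exact power tail, $t_n$ has order $n^{1/\lambda}$ (Zhang, 2018). A power lower bound guarantees a smaller order for every $\lambda>1$, which the next theorem identifies.

\begin{theorem}\label{T4}
Let $q_k=ck^{-\lambda}$ with $c>0$ and $\lambda>1$, and let $\gamma_n=n^{2-\lambda}(\ln n)^{\lambda-1}$. Then $t_n/\gamma_n\to\infty$ for every $P\in\PP(q)$. For every positive sequence $\omega_n\to\infty$, some $P\in\PP(q)$ has $\liminf t_n/(\omega_n\gamma_n)=0$.
\end{theorem}

\begin{proof}
Take $P$ non-increasing, fix $\eta>0$, and apply Lemma \ref{L5} with $k=\lceil\eta n/\ln n\rceil$. Since $kp_k\to0$, we have $np_k=o(\ln n)$, so the second term in the minimum is $n^{-o(1)}$. For large $n$ the first term is at least $c'(\eta n/\ln n)^{1-\lambda}$, where $c'>0$ depends only on $c$ and $\lambda$. Thus $\liminf t_n/\gamma_n\ge c'\eta^{1-\lambda}/2$. Let $\eta\to0$.

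For the second claim take $n=\lceil\lambda k\ln k/\varepsilon\rceil$ in \eqref{test}. Then $t_n(P_k)=O(nk^{1-\lambda})=O(\gamma_n)$ as $k\to\infty$. So the open sets $\{P;\ t_n<\omega_n\gamma_n/m\text{ for some }n>m\}$ are dense in $\mathscr C$, and Baire's theorem applies.
\end{proof}

\section{Constructed Examples.}

The first example shows directly, without a category argument, that a power lower bound with $\lambda>2$ does not imply membership in Domain 2.

\begin{example}
Given $\lambda>2$, choose $\mu\in(1,\lambda-1)$ and an integer $b$ with $b(\mu-1)\ge\lambda-1$. For $\lambda=3$ one may take $\mu=3/2$ and $b=4$. Let $m_0=0$ and $m_l=2^{b^l}$ for $l\ge1$, and put
\[
p_k=c\max\{k^{-\lambda},m_l^{-\mu}\}\qquad(m_{l-1}<k\le m_l),
\]
where $c$ is the normalizing constant. Then $p_k\ge ck^{-\lambda}$ for all $k$. For $m=m_l$, each of the first $m$ letters has probability at least $cm^{-\mu}$. The other letters have total probability $O(m^{1-\lambda}+m^{b(1-\mu)})=O(m^{1-\lambda})$. At $n=\lceil2\mu m^\mu(\ln m)/c\rceil$ this gives
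\[
t_n\le nm^{-2\mu}+O(nm^{1-\lambda})\to0\qquad(l\to\infty).
\]
\end{example}

The next two examples measure how far apart two envelopes can be while still forcing Domain 2.

\begin{example}\label{E2}
Let $q_k=ck^{-\lambda}$ and $r_k=Ck^{-\mu}$, with $1<\mu\le\lambda$ and $0<c\le C$. Then $R_j(q)\asymp j^{1-\lambda}$ and $W_j(r)\asymp j^\mu\ln j$, the lower estimate for $W_j$ coming from $m=\lceil j/2\rceil$. So $\PP(q,r)$ lies in Domain 2 if and only if $\lambda\le\mu+1$. If $\lambda>\mu+1$, it meets exactly Domains 2 and $T$, since \eqref{S2} holds and \eqref{S1} fails.
\end{example}

\begin{example}
Let $r_k=e^{-k^\alpha}$ and $q_k=r_kk^{-\beta}(\ln(k+2))^{-\gamma}$, with $0<\alpha<1$ and $\beta,\gamma\ge0$. Near $j$, both sequences change by a bounded factor over $j^{1-\alpha}$ consecutive indices. This gives $W_j(r)\asymp(\ln j)/r_j$ and, with an integral comparison, $R_j(q)\asymp j^{1-\alpha}q_j$. So $\PP(q,r)$ lies in Domain 2 if and only if $\beta<1-\alpha$, or $\beta=1-\alpha$ and $\gamma<1$.
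\end{example}

By Theorem \ref{T2}, a class $\PP(q,r)$ that meets Domains 1 and 2 also meets Domain $T$. The last example shows that there is no other restriction.

\begin{example}
Taking $q=r$ realizes each single domain, and Example \ref{E2} realizes the pair $\{2,T\}$. For $q_k=e^{-2k}$ and $r_k=e^{-k}$, condition \eqref{S1} holds while \eqref{A1} and \eqref{S2} fail, which realizes $\{1,T\}$. For $q_k=e^{-k}$ and $r_k=k^{-2}$, all three domains occur.
\end{example}

\section{A Statistical Implication.}

The statistic $(n-1)N_1/n$ is unbiased for $t_{n-1}$, and $N_1/n$ is Turing's formula for $\pi_0$ (Good, 1953). Sufficient conditions for a strong law for $N_1$ were given by Karlin (1967) and Key (1996). Relative consistency of Turing's formula was proved under regular variation by Ohannessian and Dahleh (2012), and under conditions on expected counts by Ben-Hamou, Boucheron and Ohannessian (2017). Mossel and Ohannessian (2015) showed that no estimator of $\pi_0$ is relatively consistent for all distributions. The negative statements below share with their proof the idea of confusing an estimator between nearby distributions.

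\begin{theorem}\label{T5}
Let $q$ be an envelope.
\begin{enumerate}
\item If $\liminf k\ln k\,R_k(q)>0$, then $N_1/t_n\to1$ almost surely for every $P\in\PP(q)$. Otherwise no estimators $\hat\theta_n$ satisfy $\hat\theta_n/t_n\to1$ in probability for every $P\in\PP(q)$.
\item If $\liminf kR_k(q)>0$, then $N_1/(n\pi_0)\to1$ almost surely for every $P\in\PP(q)$. Otherwise no estimators $\hat\theta_n$ satisfy $\hat\theta_n/\pi_0\to1$ in probability for every $P\in\PP(q)$.
\end{enumerate}
\end{theorem}

\begin{proof}
{\it Consistency.} Put $b=1$ in part 1 and $b=0$ in part 2. In both cases $P$ is in Domain 2. Let the observations arrive at the times $S_1<S_2<\cdots$ of an independent Poisson process of rate one, so that the letters have independent counting processes. Let $N(s)$ and $M(s)$ be the number of singletons and the missing probability at time $s$. Their means are $\tau(s)=\tau(s;P)$ and $z(s)=\sum p_ke^{-sp_k}=\tau(s)/s$.

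The function $\ln z$ is convex and vanishes at $0$. For large $s$ we have $\tau(s)\ge1$, and hence
\begin{equation}\label{logder}
0\le-\frac{z'(s)}{z(s)}\le\frac{\ln(1/z(s))}s\le\frac{\ln s}s.
\end{equation}
Independence gives $\Var N(s)\le\tau(s)$ and $\Var M(s)\le-z'(s)$, so
\begin{equation}\label{var}
\frac{\Var N(s)}{\tau(s)^2}\le\frac1{\tau(s)},\qquad\frac{\Var M(s)}{z(s)^2}\le\frac{\ln s}{\tau(s)}.
\end{equation}

Fix $\delta\in(0,1)$ and define $s_i$ by $s_i/z(s_i)=(1+\delta)^i$. On $[s_i,s_{i+1}]$, each of $s$, $z(s)$ and $\tau(s)$ varies by a factor of at most $1+\delta$. If $s_i\in(2^{l-1},2^l]$ is followed by $m$ further grid points in that interval, then
\[
\tau(s_i)=\frac{s_i^2}{s_i/z(s_i)}\ge\tfrac14(1+\delta)^m\tau(2^l).
\]
Lemmas \ref{L1} and \ref{L6} therefore give $\sum_i(\ln s_i)^{1-b}/\tau(s_i)<\infty$.

Let $D_i$ be the number of letters first seen during $(s_i,s_{i+1}]$. It is a sum of independent indicators with mean $\int_{s_i}^{s_{i+1}}z(s)\,ds\le\delta\tau(s_i)$. By \eqref{var}, Chebyshev's inequality and the Borel--Cantelli lemma, almost surely $N(s_i)/\tau(s_i)\to1$ and $D_i\le2\delta\tau(s_i)$ for all large $i$. When $b=0$, also $M(s_i)/z(s_i)\to1$. Now $M$ is monotone, and
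\[
N(s_{i+1})-D_i\le N(s)\le N(s_i)+D_i\qquad(s_i\le s\le s_{i+1}).
\]
Letting $\delta\to0$ along a sequence, we obtain $N(s)/\tau(s)\to1$ almost surely. When $b=0$ we also obtain $M(s)/z(s)\to1$.

Finally, $|S_n-n|\le n^{2/3}$ for all large $n$ almost surely. By \eqref{logder} and Lemma \ref{L1}, $\tau(S_n)\sim nz(S_n)\sim t_n$. Taking $s=S_n$ proves both positive statements.

{\it Impossibility.} Let $\theta_n$ stand for $t_n$ or $\pi_0$, and say that $\hat\theta_n$ errs if $|\hat\theta_n-\theta_n|>\theta_n/10$. Let $F_m$ be the set of $P\in\mathscr C$ under which the error probability is at most $1/10$ for all $n\ge m$. For each of the countably many samples of size $n$, both its probability and $\theta_n$ are continuous in $P$. So $F_m$ is closed by Fatou's lemma. If $\hat\theta_n$ is consistent on $\PP(q)$, the sets $F_m$ cover $\mathscr C$. One of them then contains a ball of $\mathscr C$, with center $P^\circ$ and radius $\rho$, say. Take $\varepsilon$ and $P_k$ from Lemma \ref{L7}.

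For part 1, take $k$ and $n$ as in \eqref{dip}. Form $P'$ from $P_k$ by moving mass $1/n$ from $\ell_1$ to $\ell_{3k+1}$. For large $k$ both distributions lie in the ball. Since $nq_{3k+1}\to0$, we have $t_n(P')\ge e^{-1}-o(1)$, whereas $t_n(P_k)\to0$. Samples from the two distributions can be coupled to coincide with probability $(1-1/n)^n\to e^{-1}$. On that event the estimator errs for at least one of them. This is a contradiction, as $e^{-1}>2/10$.

For part 2, let $k\to\infty$ with $kR_k(q)\to0$. Put $\alpha=\varepsilon/k$ and $n=\lceil\ln(2k)/\alpha\rceil$, so that $(1-\alpha)^n\sim1/(2k)$. For $2k<i\le3k$, let $H_i$ be the event that $\ell_i$ is the only letter among the first $3k$ that is missing from the sample. These events are disjoint, and union bounds give
\[
P_k\Big(\bigcup_iH_i\Big)\ge k(1-\alpha)^n-(k^2+2k)(1-2\alpha)^n\to\tfrac14.
\]
Form $P^{(i)}$ from $P_k$ by lowering the probability of $\ell_i$ to $q_i$ and multiplying all the others by $(1-q_i)/(1-\alpha)\ge1$. For large $k$, every $P^{(i)}$ lies in the ball. Since $q_i\le R_k(q)/k$, we have $nq_i\to0$ uniformly in $i$. On $H_i$, the likelihood ratio of $P^{(i)}$ to $P_k$ is therefore
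\[
\left(\frac{1-q_i}{1-\alpha}\right)^n=(2+o(1))k.
\]
Also on $H_i$, we have $\pi_0\ge\alpha$ under $P_k$, but $\pi_0\le2R_k(q)=o(\alpha)$ under $P^{(i)}$. Let $G$ be the set of samples on which the estimator does not err under $P_k$. For large $k$ it errs under $P^{(i)}$ on all of $H_i\cap G$. Hence
\[
\frac k{10}\ge\sum_iP^{(i)}(H_i\cap G)\ge(2+o(1))k\left(\frac14-\frac1{10}\right)=\left(\frac3{10}+o(1)\right)k,
\]
a contradiction.
\end{proof}

The two thresholds differ. For $q_k=1/(k^2\ln(k+1))$, every member of $\PP(q)$ is in Domain 2 and the sample recovers its tail index, yet no estimator recovers $\pi_0$ throughout the class. Thus $t_n\to\infty$ alone does not make Turing's formula relatively consistent. In particular, the additional hypothesis in the consistency result of Ben-Hamou, Boucheron and Ohannessian (2017) cannot simply be omitted, as it is in the restatement of that result by Mossel and Ohannessian (2015).

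\begin{thebibliography}{99}
\bibitem{BG09} Barbour, A.D. and Gnedin, A.V. (2009). Small counts in the infinite occupancy scheme. {\it Electron. J. Probab.} {\bf14}, 365--384. arXiv:0809.4387.
\bibitem{BBO} Ben-Hamou, A., Boucheron, S. and Ohannessian, M.I. (2017). Concentration inequalities in the infinite urn scheme for occupancy counts and the missing mass, with applications. {\it Bernoulli} {\bf23}, 249--287.
\bibitem{BGY} Bogachev, L.V., Gnedin, A.V. and Yakubovich, Yu.V. (2008). On the variance of the number of occupied boxes. {\it Adv. in Appl. Math.} {\bf40}, 401--432.
\bibitem{Good} Good, I.J. (1953). The population frequencies of species and the estimation of population parameters. {\it Biometrika} {\bf40}, 237--264.
\bibitem{Karlin} Karlin, S. (1967). Central limit theorems for certain infinite urn schemes. {\it J. Math. Mech.} {\bf17}, 373--401.
\bibitem{Key} Key, E.S. (1996). Divergence rates for the number of rare numbers. {\it J. Theoret. Probab.} {\bf9}, 413--428.
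\bibitem{MZZ} Molchanov, S., Zhang, Z. and Zheng, L. (2018). Entropic moments and domains of attraction on countable alphabets. {\it Math. Methods Statist.} {\bf27}, 60--70.
\bibitem{MO} Mossel, E. and Ohannessian, M.I. (2015). On the impossibility of learning the missing mass. arXiv:1503.03613.
\bibitem{OD} Ohannessian, M.I. and Dahleh, M.A. (2012). Rare probability estimation under regularly varying heavy tails. {\it JMLR Workshop Conf. Proc.} {\bf23}, 21.1--21.24.
\bibitem{ZZ} Zhang, J. and Zhang, Z. (2022). Turing--entropic tail classification: a nonparametric approach to tail inference. arXiv:2204.12350.
\bibitem{Zhang} Zhang, Z. (2018). Domains of attraction on countable alphabets. {\it Bernoulli} {\bf24}, 873--894. arXiv:1504.06558 (April 2015).
\end{thebibliography}

\end{document}
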